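# Compressed Sensing at High SNR: A Short Proof of the Sharp Detection Error Rate

Claude

*Autonomous unpublished manuscript*

***Abstract*—Reeves and Gastpar gave four bounds on the high SNR error rate of sparsity pattern recovery for Bernoulli-Gaussian signals. These rest, respectively, on the replica method, on state evolution for approximate message passing, on a large deviations analysis of maximum likelihood, and on Fano's inequality. This paper obtains all four from one asymptotic equality with an elementary proof. Whenever the sampling rate $\rho$ exceeds the sparsity rate $\kappa$, the optimal error rate is asymptotic to that of a scalar Gaussian channel with signal-to-noise ratio $(\rho-\kappa)\cdot\mathsf{snr}$. The upper bound holds because the least squares residual is almost a sum of single-coordinate terms near the true pattern. The lower bound comes from testing one coordinate with the rest of the pattern revealed. The only tool from random matrix theory is the standard bound on the extreme singular values of a Gaussian matrix.**

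## I. Introduction

Consider a sparse vector $\mathbf{x}\in\mathbb{R}^n$ observed through $m$ noisy linear measurements

$$\mathbf{y}=A\mathbf{x}+\frac{1}{\sqrt{\mathsf{snr}}}\,\mathbf{w},\qquad \mathbf{w}\sim\mathcal{N}(0,I_{m\times m}). \tag{1}$$

Given $\mathbf{y}$ and $A$, the task is to locate the nonzero entries of $\mathbf{x}$. When their number and $m$ are both proportional to $n$, a positive fraction of errors is unavoidable. The question is how quickly this fraction decays as $\mathsf{snr}$ grows.

Reeves and Gastpar [1, Theorem 1] answered this question up to constant factors by assembling four separate analyses [2]–[5]. The constant predicted by the replica method was shown to be achievable above the threshold of approximate message passing (AMP). Below that threshold its achievability was conditional, and the lower bound did not match it at any sampling rate.

The replica formulas for the mutual information and the minimum mean-squared error (MMSE) have since been proved under technical conditions [6], [7]. Those proofs are long, and further work is needed to pass from these quantities to detection errors. Formulas for optimal detection have been derived by the replica method in [8], [9].

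This paper gives a direct proof of the theorem in [1] that uses none of these results. The argument also removes the replica assumptions and closes the gap between the bounds.

### A. Problem Formulation

The setting is that of [1, Theorem 1]. Fix a *sparsity rate* $\kappa\in(0,1)$. The entries of $\mathbf{x}$ are i.i.d. with the Bernoulli-Gaussian law

$$p_X=(1-\kappa)\,\delta_0+\kappa\,\mathcal{N}(0,1/\kappa).$$

The entries of $A$ are i.i.d. $\mathcal{N}(0,1/n)$, and $\mathbf{x}$, $A$, $\mathbf{w}$ are independent. As $n\to\infty$, the ratio $m/n$ tends to the *sampling rate* $\rho$.

Let $S^*=\{i:x_i\ne0\}$ and $k=|S^*|$. An estimate $S\subseteq[n]$ has a set of missed detections $M=S^*\setminus S$ and a set of false alarms $F=S\setminus S^*$. A *detection error rate* $D$ is achievable if the output $S$ of some algorithm, possibly randomized, obeys

$$\Pr\Big[\max\Big(\frac{|M|}{k},\frac{|F|}{|S|}\Big)>D\Big]\to0,\qquad n\to\infty.$$

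The *distortion function* $D(\rho,\mathsf{snr})$ is the infimum of the achievable rates.

**Notation:** We write $g\sim h$, $g\lesssim h$ and $g\gtrsim h$ for $\lim g/h=1$, $\limsup g/h\le1$ and $\liminf g/h\ge1$ as the signal-to-noise ratio tends to infinity. The abbreviation w.h.p. means with probability tending to one as $n\to\infty$, with all other parameters fixed. The columns of $A$ are $\mathbf{a}_i$, and those indexed by $S$ form $A_S$. The matrix $\Pi_S$ projects onto the orthogonal *complement* of the range of $A_S$. Logarithms are natural, $H$ is the binary entropy function, and $W$ is a standard Gaussian variable.

### B. Overview of Main Results

The benchmark is the scalar channel $Y=X+W/\sqrt{s}$, where $X\sim p_X$ is independent of $W$. Its distortion function is

$$D_{\text{scalar}}(s)=\min_T\,\max\Big(\Pr\big[|Y|<T\,\big|\,X\neq0\big],\ \Pr\big[|Y|\ge T\,\big|\,X=0\big]\Big).$$

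**Theorem 1.** *For every $\rho>\kappa$,*

$$D(\rho,\mathsf{snr})\sim D_{\text{scalar}}\big((\rho-\kappa)\cdot\mathsf{snr}\big),\qquad \mathsf{snr}\to\infty. \tag{2}$$

Theorem 1 combines Propositions 2, 5 and 6 below. It contains the result of Reeves and Gastpar.

**Corollary 1** ([1, Theorem 1])**.** *Fix $\rho>\kappa$ and let $\mathsf{snr}\to\infty$.*

*(a) $D(\rho,\mathsf{snr})\lesssim D_{\text{scalar}}((\rho-\kappa)\cdot\mathsf{snr})$. (In [1], this part assumes the replica analysis.)*

*(b) There is a $\varrho\in(\kappa,1)$ such that the bound in (a) holds unconditionally for $\rho>\varrho$.*

*(c) $D(\rho,\mathsf{snr})\lesssim D_{\text{scalar}}(0.028\cdot(\rho-\kappa)\cdot\mathsf{snr})$.*

*(d) $D(\rho,\mathsf{snr})\gtrsim D_{\text{scalar}}(2.25\cdot\rho\cdot\mathsf{snr})$.*

*Proof:* Parts (a) and (b) are immediate from (2), for any $\varrho\in(\kappa,1)$. By Proposition 2, $D_{\text{scalar}}(cs)\sim c^{-1/2}D_{\text{scalar}}(s)$ for each $c>0$. Taking $c=0.028<1$ gives (c), and taking $c=2.25\rho/(\rho-\kappa)>1$ gives (d). ∎

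TABLE I. INGREDIENTS OF THE TWO PROOFS

| Part | Proof in [1] | This paper |
|---|---|---|
| (a) | Replica decoupling [4] and fixed point analysis | Section III |
| (b) | AMP state evolution [5] and fixed point analysis | Same bound as (a) |
| (c) | Maximum likelihood bound and its asymptotics [2] | Same bound as (a) |
| (d) | Fano's inequality with a genie [3] | Section IV |

Besides the law of large numbers and the inequalities of Markov and Chebyshev, the proof uses three standard facts.

- For $u\ge0$, $\Pr[|W|>u]\le e^{-u^2/2}$.
- For $\eta\le1/2$, at most $e^{nH(\eta)}$ subsets of $[n]$ have size at most $\eta n$.
- Let $G$ be an $N\times p$ matrix, $p\le N$, with i.i.d. $\mathcal{N}(0,1/n)$ entries, and let $t>0$. By [10, Theorem II.13], with probability at least $1-2e^{-nt^2/2}$,

$$\Big|\,\|G\mathbf{v}\|-\sqrt{N/n}\,\Big|\le\sqrt{p/n}+t\quad\text{for all unit vectors }\mathbf{v}. \tag{3}$$

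Several of the ideas below come from earlier work. Proposition 3 is a crude form of the union bound over residuals used in [2], [11], [12]. See also [13, Theorem 3.1], which proves high SNR consistency of $\ell_0$-penalized least squares for a two-point prior. Proposition 4 applies the restricted isometry argument of Candès and Tao [14] to projected columns. Its vector $\mathbf{z}$ is an unpenalized analogue of Wainwright's primal-dual witness [15].

Lower bounds that test one coordinate at a time appear in [16], [17], and projecting out the other active columns appears in [18]. The difference $\rho-\kappa$ also governs the noise sensitivity of the MMSE [19]. The contribution here is the comparison in Propositions 4 and 5 together with the matching lower bound. To our knowledge, (2) has not been proved before.

## II. The Scalar Setting

Let $f=\sqrt{\kappa/(2\pi)}$ be the maximum of the $\mathcal{N}(0,1/\kappa)$ density. For $s>1$, define

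$$\tau=\tau(s)=\sqrt{\frac{\log s}{s}},\qquad d(s)=2f\tau=\sqrt{\frac{2\kappa\log s}{\pi s}}.$$

Thus $d(s)$ is asymptotically the fraction of nonzero entries with magnitude below $\tau$. The first result says that these entries cannot be detected without many false alarms. It is stated for vector observations so that it can be reused in Section IV.

**Proposition 1.** *Fix $\theta\in(0,1/4]$. The following holds for all $s\ge s_0(\theta,\kappa)$. Let $\mathbf{u}=X\mathbf{a}+\mathbf{v}$, where $X\sim p_X$ and $\mathbf{v}\sim\mathcal{N}(0,\Sigma)$ are independent, $\Sigma$ is positive definite, and $q=\mathbf{a}^T\Sigma^{-1}\mathbf{a}\in(0,s]$. Consider any test based on $\mathbf{u}$, possibly randomized, of whether $X\neq0$. Let $\alpha$ and $\beta$ be its error probabilities given $X=0$ and $X\ne0$, respectively. Then*

$$\beta+\theta\alpha\ge(1-3\theta)\,d(s). \tag{4}$$

*Proof:* Given $X=t$, the statistic $Z=\mathbf{a}^T\Sigma^{-1}\mathbf{u}/\sqrt q$ is $\mathcal{N}(t\sqrt q,1)$. The likelihood ratio of $X=t$ to $X=0$ is

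$$\exp\big(t\sqrt q\,Z-t^2q/2\big)\le\exp(Z^2/2).$$

Suppose that $|t|\le(1-2\theta)\tau$, so that $|t|\sqrt q\le(1-2\theta)\sqrt{\log s}$. Splitting according to whether $|Z|$ exceeds $(1-\theta)\sqrt{\log s}$ gives

$$\Pr[\text{the test declares }X\ne0\mid X=t]\le s^{-\theta^2/2}+\alpha\,s^{(1-\theta)^2/2}.$$

Let $p=\Pr[\,|X|\le(1-2\theta)\tau\mid X\ne0]$. Integrating over these values of $t$ yields

$$\beta\ge p\,\big(1-s^{-\theta^2/2}\big)-\alpha\,p\,s^{(1-\theta)^2/2}.$$

Since $p\sim(1-2\theta)d(s)$, we have $p\,s^{(1-\theta)^2/2}\to0$, and (4) follows. ∎

The next formula is [1, Eq. (10)]. A proof is included for completeness.

**Proposition 2.** *As $s\to\infty$, $D_{\text{scalar}}(s)\sim d(s)$.*

*Proof:* Given $X\ne0$, the density of $Y$ is at most $f$. The threshold $T=\tau$ therefore has $\beta\le d(s)$ and $\alpha\le s^{-1/2}=o(d(s))$. Conversely, (4) gives $(1+\theta)D_{\text{scalar}}(s)\ge(1-3\theta)d(s)$ for large $s$, and $\theta$ can be arbitrarily small. ∎

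## III. Least Squares Upper Bound

For the rest of the paper, set

$$\gamma=\rho-\kappa,\qquad \sigma^2=1/\mathsf{snr},\qquad s=\gamma\cdot\mathsf{snr},\qquad \tau=\tau(s).$$

Let $R(S)=\|\Pi_S\mathbf{y}\|^2$ be the squared residual of the least squares fit on $S$. The estimator will search over sets of size at most $\ell=\kappa n+n^{2/3}$. Note that $k\le\ell<m$ w.h.p. and that $(\ell-k)/n\to0$ in probability. Given $k$, the variable $R(S^*)$ has the law of $\sigma^2\chi^2_{m-k}$, so

$$R(S^*)/n\to\gamma\sigma^2\quad\text{in probability}. \tag{5}$$

We first show that every set with a small residual is near $S^*$. We then approximate $R$ near $S^*$ and count the errors.

### A. Coarse Recovery

**Proposition 3.** *For every $\eta>0$ there is a $\delta>0$, not depending on $\mathsf{snr}$, with the following property. W.h.p., every $S$ with $|S|\le\ell$ and $R(S)\le\delta n$ satisfies $|S\triangle S^*|\le\eta n$.*

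*Proof:* Condition on $\mathbf{x}$ and fix $S$ with $|S|\le\ell$. The vector $\mathbf{y}-A_S\mathbf{x}_S=A_M\mathbf{x}_M+\sigma\mathbf{w}$ is white Gaussian and independent of $A_S$. Hence $R(S)$ has the law of $(\sigma^2+\|\mathbf{x}_M\|^2/n)\,\chi^2_N$, where $N=m-|S|\ge\gamma n/2$ for large $n$. For a sufficiently small $c=c(\gamma)>0$,

$$\Pr[\chi_N^2\le cn]\le e^n\,\mathbb{E}\,e^{-\chi^2_N/c}\le e^n(1+2/c)^{-\gamma n/4}\le3^{-n}.$$

There are at most $2^n$ sets, so w.h.p. $R(S)\ge c\|\mathbf{x}_M\|^2$ whenever $|S|\le\ell$.

Choose $b>0$ with $\Pr[0<|X|\le b]<\eta/6$, and set $\delta=cb^2\eta/6$. W.h.p., at most $\eta n/6$ nonzero entries of $\mathbf{x}$ have magnitude at most $b$. Then $R(S)\le\delta n$ implies

$$|M|\le\eta n/6+\|\mathbf{x}_M\|^2/b^2\le\eta n/3.$$

Finally, $|S\triangle S^*|=2|M|+|S|-k\le2\eta n/3+\ell-k$, which is at most $\eta n$ w.h.p. ∎

### B. Decoupling of the Residual

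Let $\mathbf{r}=\Pi_{S^*}\mathbf{y}$, and define $\mathbf{z}\in\mathbb{R}^n$ by

$$\mathbf{y}=A_{S^*}\mathbf{z}_{S^*}+\mathbf{r},\qquad z_i=\mathbf{a}_i^T\mathbf{r}/\gamma\quad\text{for }i\notin S^*. \tag{6}$$

On $S^*$, this is the least squares estimate of an oracle that knows the pattern. The vector $\mathbf{z}$ is used only in the analysis. The next result shows that dropping a true index $i$ costs about $\gamma z_i^2$, while adding a false index $i$ saves at most about $\gamma z_i^2$.

**Proposition 4.** *For every $\epsilon\in(0,1)$ there is an $\eta>0$, not depending on $\mathsf{snr}$, with the following property. W.h.p., every $S$ with $|S\triangle S^*|\le\eta n$ satisfies*

$$(1-\epsilon)\|\mathbf{z}_M\|^2-\frac{\|\mathbf{z}_F\|^2}{1-\epsilon}\ \le\ \frac{R(S)-R(S^*)}{\gamma}\ \le\ (1+\epsilon)\|\mathbf{z}_M\|^2. \tag{7}$$

*Proof:* Take $\eta<\min(1/2,\gamma/3)$. Condition on $S^*$, and assume that $|(m-k)/n-\gamma|\le\eta$, as holds w.h.p.

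Fix $S$ as in the statement and put $K=S\cap S^*$. Since $A_{M\cup F}$ is independent of $A_K$, the matrix $\Pi_KA_{M\cup F}$ has i.i.d. $\mathcal{N}(0,1/n)$ entries when written in an orthonormal basis of the range of $\Pi_K$. It then has at most $\eta n$ columns and $N=m-k+|M|$ rows, with $|N/n-\gamma|\le2\eta$.

Apply (3) with $t=2\sqrt{H(\eta)}$ to each of the at most $e^{nH(\eta)}$ choices of $S$. The total failure probability is at most $2e^{-nH(\eta)}$. If $\eta$ is small enough in terms of $\epsilon$ and $\gamma$, it follows that w.h.p., for all these $S$ and all $\mathbf{v}$,

$$(1-\epsilon)\gamma\|\mathbf{v}\|^2\le\|\Pi_KA_{M\cup F}\mathbf{v}\|^2\le(1+\epsilon)\gamma\|\mathbf{v}\|^2. \tag{8}$$

By (6), $\Pi_K\mathbf{y}=\mathbf{r}+\Pi_KA_M\mathbf{z}_M$. Moreover, $\Pi_K\mathbf{r}=\mathbf{r}$, $A_M^T\mathbf{r}=0$ and $A_F^T\mathbf{r}=\gamma\mathbf{z}_F$. Therefore

$$\begin{aligned}R(S)&=\min_{\mathbf{u}}\|\Pi_K(\mathbf{y}-A_F\mathbf{u})\|^2\\&=R(S^*)+\min_{\mathbf{u}}\Big\{\|\Pi_K(A_M\mathbf{z}_M-A_F\mathbf{u})\|^2-2\gamma\,\mathbf{u}^T\mathbf{z}_F\Big\}.\end{aligned}$$

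Taking $\mathbf{u}=0$ and using (8) gives the upper bound in (7). For the lower bound, (8) shows that the expression in braces is at least

$$\gamma\big[(1-\epsilon)(\|\mathbf{z}_M\|^2+\|\mathbf{u}\|^2)-2\mathbf{u}^T\mathbf{z}_F\big],$$

which is smallest at $\mathbf{u}=\mathbf{z}_F/(1-\epsilon)$. ∎

### C. Penalized Least Squares

**Proposition 5.** *As $\mathsf{snr}\to\infty$, $D(\rho,\mathsf{snr})\lesssim d(s)$.*

*Proof:* Fix $\theta\in(0,1/4]$, put $\lambda=(1+2\theta)\tau^2$, and use the estimate

$$\hat S\in\arg\min_{|S|\le\ell}\big\{R(S)/\gamma+\lambda|S|\big\}. \tag{9}$$

Take $\eta$ from Proposition 4 with $\epsilon=\theta^2$, and then $\delta$ from Proposition 3. Comparing $\hat S$ with $S^*$ and using (5) gives $R(\hat S)\le\gamma(2\sigma^2+\lambda)n$ w.h.p. This is below $\delta n$ once $\mathsf{snr}$ is large. For each such $\mathsf{snr}$, we thus have $|\hat S\triangle S^*|\le\eta n$ w.h.p.

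*Step 1: Two statistics of $\mathbf{z}$.* Define

$$L=\{i\in S^*:z_i^2\le(1+4\theta)\tau^2\},\qquad V=\sum_{i\notin S^*}(z_i^2-\tau^2)_+.$$

We claim that, w.h.p.,

$$|L|\le(1+2\theta)\,d(s)\,k,\qquad V\le2s^{-3/2}\,n. \tag{10}$$

Given $(S^*,A,\mathbf{w})$, the vector $\mathbf{z}_{S^*}$ is $\mathbf{x}_{S^*}$ plus the fixed vector $\sigma(A_{S^*}^TA_{S^*})^{-1}A_{S^*}^T\mathbf{w}$. Its entries are therefore independent, with densities at most $f$. Each index of $S^*$ lies in $L$ with probability at most $\sqrt{1+4\theta}\,d(s)<(1+2\theta)d(s)$. Chebyshev's inequality gives the first bound.

Given $(\mathbf{x},A_{S^*},\mathbf{w})$, the entries $z_i$ with $i\notin S^*$ are i.i.d. centered Gaussians with variance $\|\mathbf{r}\|^2/(\gamma^2n)$. By (5), this variance tends to $1/s$ in probability. Chebyshev's inequality then shows that $V/n$ tends in probability to

$$(1-\kappa)\,\mathbb{E}\big(W^2/s-\tau^2\big)_+=\frac{1-\kappa}{s}\int_{\log s}^\infty\Pr[W^2>v]\,dv\le2(1-\kappa)s^{-3/2}.$$

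This gives the second bound.

*Step 2: One comparison.* Let $M$ and $F$ be the error sets of $\hat S$, and split $M$ into $M_0=M\cap L$ and $M_1=M\setminus L$. The set $S^*\setminus M_0$ is feasible in (9), and (7) applies both to it and to $\hat S$. The optimality of $\hat S$ gives

$$(1-\epsilon)\|\mathbf{z}_M\|^2-\frac{\|\mathbf{z}_F\|^2}{1-\epsilon}+\lambda\big(|F|-|M_1|\big)\le(1+\epsilon)\|\mathbf{z}_{M_0}\|^2,$$

or equivalently

$$\sum_{i\in M_1}\big[(1-\epsilon)z_i^2-\lambda\big]+\sum_{i\in F}\Big[\lambda-\frac{z_i^2}{1-\epsilon}\Big]\le2\epsilon\|\mathbf{z}_{M_0}\|^2. \tag{11}$$

Since $\epsilon=\theta^2$ and $\theta\le1/4$, the three parts of (11) are bounded as follows.

- Each term of the first sum is at least $[(1-\theta^2)(1+4\theta)-(1+2\theta)]\tau^2\ge\theta\tau^2$.
- Each term of the second sum is at least $\lambda-(1+\theta)z_i^2\ge\theta\tau^2-2(z_i^2-\tau^2)_+$.
- The right side is at most $2\theta^2(1+4\theta)\tau^2|L|\le4\theta^2\tau^2|L|$.

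Hence $|M_1|+|F|\le4\theta|L|+2V/(\theta\tau^2)$. Adding $|M_0|\le|L|$ and using (10), we find that w.h.p.

$$|M|+|F|\le(1+4\theta)(1+2\theta)\,d(s)\,k+\frac{4n}{\theta\sqrt s\,\log s}.$$

Here $(1+4\theta)(1+2\theta)\le1+8\theta$. Also, $n\le2k/\kappa$ w.h.p., and $1/(\sqrt s\log s)=o(d(s))$. Thus, for every sufficiently large $\mathsf{snr}$, w.h.p.

$$\frac{|M|+|F|}{k}\le(1+9\theta)\,d(s).$$

The left side bounds $|M|/k$. It also bounds $|F|/|\hat S|$, because

$$\frac{|F|}{|\hat S|}\le\frac{|F|+|M|}{|\hat S|+|M|}\qquad\text{and}\qquad|\hat S|+|M|\ge k.$$

So $(1+9\theta)d(s)$ is achievable, and $\theta$ can be arbitrarily small. ∎

## IV. Information-Theoretic Lower Bound

We let the decision on each coordinate use the locations of the other nonzero entries, but not their values. The unknown values act as Gaussian interference in about $\kappa n$ dimensions, which leaves about $(\rho-\kappa)n$ dimensions free of it.

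**Proposition 6.** *As $\mathsf{snr}\to\infty$, $D(\rho,\mathsf{snr})\gtrsim d(s)$.*

*Proof:* Fix $i$, and condition on $A$ and $J=S^*\setminus\{i\}$. Then $\mathbf{y}=x_i\mathbf{a}_i+\mathbf{v}$, where $x_i\sim p_X$ and $\mathbf{v}\sim\mathcal{N}(0,\Sigma)$ are independent and

$$\Sigma=\sigma^2I+A_JA_J^T/\kappa.$$

Let $\mu$ be the smallest singular value of $A_J$. The eigenvalues of $\Sigma$ are at least $\mu^2/\kappa$ on the range of $A_J$, and equal $\sigma^2$ on its orthogonal complement. Hence

$$q_i:=\mathbf{a}_i^T\Sigma^{-1}\mathbf{a}_i\le\mathsf{snr}\,\|\Pi_J\mathbf{a}_i\|^2+\kappa\|\mathbf{a}_i\|^2/\mu^2.$$

Now consider the randomness of $(A,J)$. Since $\mathbf{a}_i$ is independent of $A_J$, we have $\|\Pi_J\mathbf{a}_i\|^2\to\gamma$ and $\|\mathbf{a}_i\|^2\to\rho$ in probability. By (3), $\mu\ge(\sqrt\rho-\sqrt\kappa)/2$ w.h.p. Thus $\Pr[q_i\le s+C]\to1$ for a constant $C=C(\rho,\kappa)$. By symmetry, this probability does not depend on $i$.

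Consider any algorithm that achieves a rate $D$. Its decision on index $i$ is a test of whether $x_i\ne0$. Fix $\theta\in(0,1/4]$ and let $s\ge s_0(\theta,\kappa)$. Apply Proposition 1, with $s+C$ in place of $s$, conditionally on $(A,J)$ whenever $q_i\le s+C$. Averaging over $(A,J)$ and over $i$ gives

$$\frac{\mathbb{E}|M|}{\kappa n}+\theta\,\frac{\mathbb{E}|F|}{(1-\kappa)n}\ge(1-3\theta)\,d(s+C)\,\Pr[q_1\le s+C].$$

Achievability implies $\mathbb{E}|M|\le D\kappa n+o(n)$ and $\mathbb{E}|F|\le Dn+o(n)$. Letting $n\to\infty$ and taking the infimum over $D$, we obtain

$$\Big(1+\frac{\theta}{1-\kappa}\Big)D(\rho,\mathsf{snr})\ge(1-3\theta)\,d(s+C).$$

Since $d(s+C)\sim d(s)$ and $\theta$ can be arbitrarily small, the claim follows. ∎

This completes the proof of Theorem 1 and Corollary 1.

## V. Discussion and Future Work

The proof is short because the sharp constant is extracted locally. The union bounds in Propositions 3 and 4 can be wasteful, since their constants affect only how large $\mathsf{snr}$ must be. The leading term comes from counting the small entries of an oracle estimate, and these entries are conditionally independent. For the Bernoulli-Gaussian law, Proposition 6 also answers the question in [1, Section V] of whether $\rho$ can be replaced by $\rho-\kappa$ in the lower bound.

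The upper bounds in [1, Theorem 1] are named after algorithms, but each is a statement about the optimal distortion $D(\rho,\mathsf{snr})$. Those are the statements proved here. The separate propositions of [1] on the MMSE and AMP estimators, and on other signal distributions, are not reproved. The following two remarks relate the result to the named algorithms and are not needed for the proof.

**Remark 1** (The coefficient in part (b))**.** The value used in [1] is $\varrho=\sup_{u>0}u\,\mathsf{mmse}(u)$, where $\mathsf{mmse}(u)$ is the scalar MMSE at signal-to-noise ratio $u$. This value lies in $(\kappa,1)$, so Corollary 1(b) covers it. Indeed, conditioning on whether $X=0$ gives

$$u\,\mathsf{mmse}(u)=\frac{\kappa u}{u+\kappa}+\Big(\frac{u}{u+\kappa}\Big)^2 Q(u),\qquad Q(u)=\int t^2\frac{g_0(t)g_1(t)}{g_0(t)+g_1(t)}\,dt,$$

where $g_0/(1-\kappa)$ and $g_1/\kappa$ are the $\mathcal{N}(0,1)$ and $\mathcal{N}(0,1+u/\kappa)$ densities. As $u\to\infty$, dominated convergence gives $Q(u)\to0$, and Fatou's lemma gives $\sqrt u\,Q(u)\to\infty$. So $u\,\mathsf{mmse}(u)$ tends to $\kappa$ from above. Together with the linear estimation bound $u\,\mathsf{mmse}(u)\le u/(1+u)$, this proves the claim.

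**Remark 2** (Maximum likelihood)**.** The same propositions give part (c) for the maximum likelihood estimate itself, which minimizes $R(S)$ over $|S|=k$. For this estimate, $|M|=|F|$ and $R(S)\le R(S^*)$. Let $U=\sum_{i\in S^*}(3\tau^2-z_i^2)_+$. For fixed $\epsilon<1/4$ and large $\mathsf{snr}$, Propositions 3 and 4 give, w.h.p.,

$$(1-\epsilon)^2\big(3\tau^2|M|-U\big)\le(1-\epsilon)^2\|\mathbf{z}_M\|^2\le\|\mathbf{z}_F\|^2\le\tau^2|M|+V.$$

As in Step 1, the terms of $U$ are bounded and conditionally independent, with means at most $f\int(3\tau^2-t^2)_+\,dt=2\sqrt3\,\tau^2d(s)$. Combining this with (10), for large $\mathsf{snr}$ we have w.h.p.

$$\frac{|M|}{k}\le\frac{2\sqrt3+\epsilon}{3(1-\epsilon)^2-1}\,d(s).$$

Letting $\epsilon\to0$ shows that the error rate is $\lesssim\sqrt3\,d(s)\sim D_{\text{scalar}}(s/3)$. This replaces $0.028$ by $1/3$.

The estimate (9) is defined by exhaustive search, so the proof says nothing about efficient recovery below the AMP threshold. A further question is whether the argument extends to every polynomial decay rate considered in [1]. That would require a finer description of $\mathbf{z}_{S^*}$ than the density bound used in (10).
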